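# The Price of Splitting Boxes in Semi-Infinite Programming with Arbitrary Index Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive convexification covers an index set $Y\subset\mathbb R^m$ by boxes and splits them until a termination test holds. We compare the number of generated boxes with the size $N$ of the smallest cover, with $r$-bit coordinates, whose boxes can never fail the test.

If the subproblems are solved by a local solver and the constraint is known only through local information, then every method that replaces boxes by subboxes needs $\Omega(N^m)$ boxes in the worst case, already for $r=O(\log N)$. The example has a disconnected index set. For a fixed polytope and any solver, methods with non-overlapping subboxes that are steered by their iterates need $\Omega(N^{\lfloor m/2\rfloor})$ boxes.

For inclusion monotone overestimators and a consistent initial relaxation, splitting achieves $O((Nr)^m)$ boxes, so the exponent $m$ is sharp. Under the same assumptions, a method whose boxes may grow again and overlap needs only $O(Nr^{2m})$ boxes and iterations. All constants depend only on $m$.

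## 1 Introduction

This work deals with feasible point methods for the problem

$$SIP:\qquad \min_{x\in X} f(x)\quad s.t.\quad g(x,y)\le 0\quad\text{for all } y\in Y,$$

where $X\subset\mathbb R^n$ is a box, $f$ and $g$ are continuously differentiable, and $Y$ is a non-empty compact subset of $B=[0,1]^m$. We write $M\subset X$ for the feasible set.

The adaptive convexification algorithm of Floudas and Stein [6] treats the case that $Y$ is an interval. Stein and Steuermann [9] and Steuermann [10] extend it to arbitrary index sets. They cover $Y$ by boxes, overestimate $g$ on each box, compute a stationary point of the resulting problem, and split the boxes that contain active indices. All iterates are feasible, and the algorithm terminates finitely.

The experiments in [10] identify the number of boxes as the main obstacle. Among the remedies proposed in [10, Chapter 9] are better splitting points, a better choice of the edge to be split, and a re-gluing of boxes. We ask how much such changes can gain in the worst case.

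Our yardstick is a cover chosen with hindsight. Call a box *final* if it cannot make the termination test fail at any feasible point. Let $N_r$ be the least number of final boxes with $r$-bit coordinates that cover a neighborhood of $Y$. A method is *nested* if each of its boxes lies in a box of the previous iteration. Every choice of splitting points and edges gives a nested method. We prove the following for fixed $m$.

- Every nested method with local information and a local subproblem solver needs $\Omega(N_r^m)$ boxes on some problem with $r=O(\log N_r)$, even if it is randomized and its boxes overlap (Theorem 3.2.2). The index set is a union of many small cubes.
- Let $Y$ be a product of triangles. Every nested method with non-overlapping boxes that learns about $g$ only through its iterates needs $\Omega(N_r^{\lfloor m/2\rfloor})$ boxes on some problem (Theorem 4.2.1). Here every subproblem has a unique stationary point, so the solver plays no role.
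- Under Assumptions 1 and 2 below, the refinement of a tensor grid needs $O((N_rr)^m)$ boxes on every problem (Theorem 5.2.2).
- Under the same assumptions, a method that is not nested and uses overlapping boxes needs $O(N_rr^{2m})$ boxes and iterations on every problem (Theorem 5.2.3).

Thus, in this model, no splitting rule has a better worst-case exponent than a tensor grid, while giving up nestedness lowers the exponent from $m$ to $1$. The loss comes from the shape of $Y$: for $Y=B$ and a fixed convexification parameter, bisection loses only a logarithmic factor (Proposition 5.2.4).

The number of boxes in branch-and-bound methods has been studied as the cluster problem [5, 12]. Comparisons with the best certificate for the given instance are known for Lipschitz optimization [1] and for the approximation of convex curves [4], where the losses are at most logarithmic. An example with exponentially many iterations for discretization methods in semi-infinite programming is given in [11].

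In computational geometry it is known that separating $N$ given boxes by successive cuts can require $N^{3/2}$ pieces in $\mathbb R^3$, while $O(N)$ pieces suffice in the plane [8]. Our bounds have a different cause. In our examples the small cover can itself be produced by successive cuts, but the method does not yet know which cuts to make. We are not aware of an earlier lower bound of this kind.

The upper bounds use known tools. Halving a grid at counterexamples is a technique from the exact learning of unions of boxes [3]. Algorithm 2 combines the standard dyadic decomposition of a box with the frequency argument for set covering, cf. [2].

Chapter 2 fixes the model. The two lower bounds are proved in Chapters 3 and 4. Chapter 5 contains the algorithms, and Chapter 6 discusses limitations and open questions.

## 2 Background

Section 2.1 recalls the relaxed problems, Section 2.2 introduces the number $N_r$, and Section 2.3 describes the methods to which the lower bounds apply.

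### 2.1 Overestimators and covers

A *box* is a set $Q=[\underline b,\overline b]\subset B$ with $\underline b<\overline b$. Its $i$-th *edge* is $[\underline b_i,\overline b_i]$, and $|Q|$ is the length of its longest edge. For each box, let a continuous function $p_Q:Q\to[0,\infty)$ be given, so that $g+p_Q$ overestimates $g$ on $X\times Q$.

**Assumption 1.** *For $Q'\subset Q$ we have $p_{Q'}\le p_Q$ on $Q'$.*

The concave and the unimodal overestimators of [10] correspond to

$$p_Q(y)=\frac{\alpha_Q}{2}\langle y-\underline b,\overline b-y\rangle
\qquad\text{and}\qquad
p_Q(y)=\sum_{i=1}^m\min\{\underline L_i(\underline b_i-y_i),\ \overline L_i(\overline b_i-y_i)\}.$$

Both satisfy Assumption 1 if the constants $\alpha_Q$, $-\underline L_i$ and $\overline L_i$ do not increase when passing to a subbox.

**Definition 2.1.1.** *A cover is a finite family $\mathcal B$ of boxes, each of which meets $Y$, whose union contains $Y$.*

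The reduced outer approximations of [10] are covers whose boxes have disjoint interiors. Each cover defines the relaxed problem

$$SIP(\mathcal B):\qquad \min_{x\in X}f(x)\quad s.t.\quad g(x,y)+p_Q(y)\le0\quad\text{for all } y\in Q,\ Q\in\mathcal B .$$

Its feasible set lies in $M$, whether or not the boxes overlap.

**Assumption 2.** *The problem $SIP(\{B\})$ has a feasible point.*

By Assumption 1, this point is feasible for every $SIP(\mathcal B)$. Hence every relaxed problem has a minimizer, and therefore a stationary point in the sense of John [7]. The bounds of $X$ are treated as ordinary constraints.

### 2.2 Termination and final boxes

In one *iteration*, a method chooses a cover $\mathcal B$, and a solver returns a stationary point $x$ of $SIP(\mathcal B)$. The solver also reports the finitely many pairs $(Q,y)$ that carry positive multipliers. They satisfy $y\in Q\in\mathcal B$ and $g(x,y)+p_Q(y)=0$.

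Given tolerances $\epsilon_{act},\epsilon_Y>0$, a pair $(Q,y)$ is *acceptable at $x$* if

$$g(x,y)\ge-\epsilon_{act}\qquad\text{and}\qquad \big(\,y\in Y\ \text{ or }\ |Q|<\epsilon_Y\,\big). \tag{2.1}$$

The method stops when all reported pairs are acceptable. Otherwise, the box of an unacceptable pair is said to *fail*.

Since $p_Q$ does not depend on $x$, the stationarity equation of $SIP(\mathcal B)$ carries over to $SIP$. So (2.1) is the termination test of [10] for exactly solved subproblems, with $\epsilon_{act}$ in place of $2\epsilon_{act}$. The index of a reported acceptable pair has $\|\cdot\|_\infty$-distance less than $\epsilon_Y$ from $Y$.

**Definition 2.2.1.**

*(i) A box $Q$ is final if $(Q,y)$ is acceptable at $x$ for all $x\in M$ and $y\in Q$ with $g(x,y)+p_Q(y)\ge0$.*

*(ii) For an integer $r\ge1$, let $N_r$ be the least number of final boxes with vertices in $2^{-r}\mathbb Z^m$ whose union contains a neighborhood of $Y$ relative to $B$.*

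Every box with $|Q|<\epsilon_Y$ and $p_Q\le\epsilon_{act}$ is final. For both overestimators above, $N_r$ is therefore finite when $r$ is large enough.

**Lemma 2.2.2.** *A box that fails is not final. Every subbox of a final box is final.*

*Proof.* The first statement holds because all iterates lie in $M$. For the second, let $Q$ be final and $y\in Q'\subset Q$. If $x\in M$ and $g(x,y)+p_{Q'}(y)\ge0$, then $g(x,y)+p_Q(y)\ge0$ by Assumption 1. So $(Q,y)$ is acceptable at $x$, and by $|Q'|\le|Q|$ so is $(Q',y)$. □

In particular, a method that knew the $N_r$ boxes would stop after one iteration.

### 2.3 Nested methods and their information

**Definition 2.3.1.** *A method is nested if, from the second iteration on, each box of its cover lies in a box of the preceding cover. A splitting method is a nested method whose covers consist of boxes with disjoint interiors.*

A nested method may change any number of boxes in one iteration and may cut them anywhere. The adaptive convexification algorithm [10, Algorithm 4] is a splitting method.

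In the lower bounds we have $n=1$ and $f(x)=-x$, and $g$ belongs to a finite family. The method knows this family and all other data. It may use random numbers and unlimited computation. It learns about the actual function $g$ in two ways.

- After an iteration with iterate $x$, it is told $g(x',\cdot)$ for all $x'\le x+1$.
- Where this is allowed, it may make a *probe* at a point $x$ of its choice. It is then told $g(x',\cdot)$ for all $x'$ with $|x'-x|\le1$.

The reported pairs and multipliers are supposed to depend only on the cover and on $g$ near the iterate, so they reveal nothing more. Algorithm 4 of [10] uses much less information and makes no probes.

In Chapters 3 and 4 the functions $p_Q$ are the same for all members of the family and satisfy

$$0\le p_Q\le\epsilon_{act}\le\tfrac12 . \tag{2.2}$$

In both families $g$ is concave in $y$. The $\alpha$BB overestimator with any fixed $\alpha\in(0,8\epsilon_{act}/m]$ is then a valid convexification and satisfies (2.2).

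## 3 A lower bound for nested methods

In Section 3.1 we construct problems with small final covers. In Section 3.2 we show that a nested method is unlikely to reach any small cover with which it can stop.

### 3.1 Construction

Let $m\ge2$, let $k\ge2$ be a power of two, and let $E\ge0$ be the number of allowed probes. Let $\ell$ be the smallest power of two with $\ell\ge8m^2k^m$, and put

$$h=\frac1{k\ell},\qquad 2^{-r}=\frac h4,\qquad D=8m(E+1).$$

Then $r\le\log_2(64m^2k^{m+1})$. The index set is

$$Y=\{y\in B\mid \cos(2\pi y_i/h)\le-1/\sqrt2,\ i=1,\dots,m\}.$$

It consists of the points whose coordinates all have distance at least $3h/8$ from $h\mathbb Z$. So $Y$ is a union of cubes with edge length $h/4$, and one of them has the center $y^0=(h/2,\dots,h/2)$.

For each $j=1,\dots,m$ select a *window*

$$W_j=[z_j/\ell,\ (z_j+1)/\ell],\qquad z_j\in\{0,\dots,\ell-1\}.$$

The *flats of stage $j$* are the affine subspaces

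$$\{y\in\mathbb R^m\mid y_j=s,\ y_i=c_i\text{ for all } i>j\}$$

with $s\in h\mathbb Z\cap\operatorname{int}W_j$ and $c_i\in\ell^{-1}\mathbb Z\cap[0,1]$. Each stage has at most $\Lambda=k(\ell+1)^m$ flats. The constraint will force the boxes to avoid the flats, one stage after the other.

**Example 3.1.1.** *For $m=2$ the flats of stage 1 are points. They form $k-1$ vertical walls, which are pierced by $\ell$ horizontal corridors. A small cover cannot follow all corridors, so in most corridors it must be cut at every wall. The flats of stage 2 are $k-1$ horizontal lines inside one corridor. There, $k$ horizontal strips would now be the right choice. A nested method has to keep its vertical cuts as well, and ends with $k^2$ boxes.*

Put $T=mD(\Lambda+4)$ and $X=[-\frac12,T+\frac12]$. Divide $[0,T)$ into $mD$ half-open *slots* of length $\Lambda+4$. The first $D$ slots belong to stage 1, the next $D$ to stage 2, and so on. For each stage select one of its slots. If that slot starts at $a$, assign the numbers $a+2,a+3,\dots$ to the flats $A$ of the stage, and denote them by $x_A$.

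Let $\beta:\mathbb R\to[0,1]$ be a smooth function that vanishes outside $(0,1)$, increases strictly on $[0,\frac12]$ to $\beta(\frac12)=1$, and decreases strictly on $[\frac12,1]$. With $C=128/h^2$ and the Euclidean distance, define

$$g(x,y)=-2+\big(\beta(-x)+\beta(x-T)\big)\big(3-C\|y-y^0\|_2^2\big)+\sum_A\beta(x-x_A)\big(3-C\operatorname{dist}(y,A)^2\big). \tag{3.1}$$

This function is smooth, and it is concave in $y$. For each $x$, at most one of the $\beta$-terms is non-zero. Our family consists of the functions (3.1) for all selections of windows and slots.

We record three properties:

$$g(x_A+\tfrac12,y)=1\quad\text{for } y\in A; \tag{3.2}$$

$$g(x,y)\le-2\quad\text{if } x\in[0,T]\text{ and } \operatorname{dist}(y,A)\ge h/4\text{ for all flats } A; \tag{3.3}$$

$$y\in Y\quad\text{if } x\in X\setminus[0,T]\text{ and } g(x,y)\ge-\tfrac12 . \tag{3.4}$$

For (3.4), note that its hypothesis gives $C\|y-y^0\|_2^2\le\frac32$, and hence $\|y-y^0\|_2<h/8$.

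By (3.3), the feasible set $M$ is an interval with $[0,T]\subset M\subset\operatorname{int}X$. Its right end point solves $SIP$, with the active index $y^0$. Since $g(0,\cdot)=-2$, Assumption 2 holds.

On the support of one $\beta$-term, the maximum of the relaxed constraints is a convex function of the value of $\beta$, and it is negative at $\beta=0$. So the feasible set of $SIP(\mathcal B)$ is a finite union of closed intervals. The *local solver* returns the right end point of the component that contains $0$. This is a strict local minimizer of $SIP(\mathcal B)$, namely the one reached by continuous feasible descent from $x=0$.

**Lemma 3.1.2.** *Under (2.2), each problem of the family satisfies $N_r\le2^{m+1}k$. The boxes that show this can be obtained from $B$ by successive cuts.*

*Proof.* In direction $j$, call the $k$ intervals $[ih+\frac h4,(i+1)h-\frac h4]\subset W_j$, $i\in\mathbb Z$, *fine*. Call the closures of the at most two components of $[0,1]\setminus W_j$ *outer*. All end points lie in $2^{-r}\mathbb Z$.

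For $j=0,\dots,m$, a box of *type $j$* has the edge $[0,1]$ in the directions $i<j$, a fine edge in direction $j$ (if $j\ge1$), and outer edges in the directions $i>j$. There are at most

$$2^m+\sum_{j=1}^m2^{m-j}k\le2^{m+1}k$$

such boxes. They arise by cutting $B$ in direction $m$, then cutting the outer parts in direction $m-1$, and so on.

Let $y\in Y$. Let $j$ be the largest index with $y_j\in W_j$, or $j=0$ if there is none. Then $y$ is an interior point of a box of type $j$.

A box of type $j$ has distance at least $h/4$ from every flat of every stage $j'$. For $j'\le j$, the $j$-th coordinate is constant on the flat and lies in $h\mathbb Z$, while the $j$-th edge of the box is fine. For $j'>j$, the $j'$-th coordinate of the flat lies in $h\mathbb Z\cap\operatorname{int}W_{j'}$, while the $j'$-th edge is outer.

Now let $Q$ be one of these boxes, and let $x\in M$ and $y\in Q$ satisfy $g(x,y)+p_Q(y)\ge0$. Then $g(x,y)\ge-\epsilon_{act}\ge-\frac12$ by (2.2). By (3.3) we have $x\notin[0,T]$, and (3.4) gives $y\in Y$. So $Q$ is final. □

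### 3.2 Complexity results

From now on let (2.2) hold and let $\epsilon_Y\le2^{-r-1}=h/8$.

**Lemma 3.2.1.** *If a box of $\mathcal B$ meets a flat $A$, then the local solver returns a point $x\in[0,x_A+\frac12)$, and the method does not stop.*

*Proof.* By (3.2), the point $x_A+\frac12$ is infeasible for $SIP(\mathcal B)$. This gives the first statement.

Since $x\in\operatorname{int}X$ and $f'\neq0$, at least one pair $(Q,y)$ is reported. Suppose it is acceptable. Then $y$ has $\|\cdot\|_\infty$-distance less than $h/8$ from $Y$, so all its coordinates have distance at least $h/4$ from $h\mathbb Z$. Now (3.3) gives $g(x,y)\le-2$, which contradicts (2.1). □

**Theorem 3.2.2.** *Let (2.2) hold and let $\epsilon_Y\le2^{-r-1}$. Consider a nested method, possibly randomized, that has the information of Section 2.3, makes at most $E$ probes, and uses the local solver. Then the family (3.1) contains a problem with $N_r\le2^{m+1}k$ on which, with probability at least $3/4$, the method does not stop before it has used a cover with at least $k^m$ boxes.*

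*Proof.* We use the averaging argument of Yao [13]. Select all windows and slots independently and uniformly at random. It suffices to prove the probability bound for each fixed value of the method's random numbers. So let the method be deterministic. We may extend it arbitrarily to sequences of answers that belong to no problem of the family, still with at most $E$ probes.

For $j=1,\dots,m$, let $g^j$ arise from (3.1) by deleting the flats of all stages greater than $j$. In the *$j$-th simulation* we give the method the answers that belong to $g^j$, until it first proposes a cover that misses all flats of the stages $1,\dots,j$. If this happens, we call that cover $\mathcal B_j$. The simulation depends only on the selections for the stages $1,\dots,j$.

Call the selections *good* if the following two conditions hold for all $j$.

(a) No probe of the $j$-th simulation lies in the selected slot of a stage greater than $j$.

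(b) If $\mathcal B_j$ exists and has fewer than $k^m$ boxes, then for no $i>j$ does one of its boxes have its $i$-th edge inside $\operatorname{int}W_i$.

1. *Assertion: The selections are good with probability at least $3/4$.*

   Fix $j$ and the selections up to stage $j$. A probe lies in at most one slot, and a given slot of a later stage is selected with probability $1/D$. An edge lies in the interior of at most one of the $\ell$ possible windows. Summing over $j$, the probability that (a) or (b) fails is at most
   $$m\Big(\frac ED+\frac{mk^m}{\ell}\Big)\le\frac18+\frac18 .$$

2. *Assertion: For good selections, the true run agrees with the $j$-th simulation for as long as that simulation lasts, including the choice of $\mathcal B_j$.*

   We use induction over the steps. The functions $g$ and $g^j$ differ only at points $x$ that lie in selected slots of stages greater than $j$, at distance at least $2$ from the ends of these slots. By (a), each probe therefore has the same answer in both runs.

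   A cover proposed before $\mathcal B_j$ meets a flat $A$ of a stage at most $j$. By (3.2), the iterate is smaller than $x_A+\frac12$ in both runs. As $g=g^j$ for $x\le x_A+\frac32$, the iterate and the revealed information agree.

For the rest of the proof let the selections be good, and assume that the true run stops after using only covers with fewer than $k^m$ boxes. By Lemma 3.2.1, its last cover $\mathcal B^*$ misses all flats. By Assertion 2, all $\mathcal B_j$ exist and occur in the true run. Let $Z$ be the set of the $k^m$ centers of the cubes of $Y$ in $W_1\times\dots\times W_m$.

3. *Assertion: Each box of $\mathcal B^*$ contains at most one point of $Z$.*

   Suppose that $Q\in\mathcal B^*$ contains two points of $Z$ that differ in coordinate $j$. As the method is nested, $Q$ lies in some $Q'\in\mathcal B_j$. The $j$-th edge of $Q'$ contains a point $s\in h\mathbb Z\cap\operatorname{int}W_j$.

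   For $i>j$, the $i$-th edge of $Q'$ meets $\operatorname{int}W_i$, but by (b) it is not contained in this set. So it contains an end point $c_i\in\ell^{-1}\mathbb Z$ of $W_i$. Hence $Q'$ meets a flat of stage $j$, contrary to the definition of $\mathcal B_j$.

Since $Z\subset Y$, Assertion 3 gives $|\mathcal B^*|\ge k^m$. This contradicts our assumption, and the theorem follows from Assertion 1. □

**Remark 3.2.3.** On this family, re-gluing removes the loss even without overlaps. Suppose that $W_1,\dots,W_j$ are known. Carry out the construction of Lemma 3.1.2 in the first $j$ directions only, and take $[0,1]$ in the others. This gives at most $2^{m+1}k$ boxes with disjoint interiors that miss all flats of the stages $1,\dots,j$.

If the next iterate exceeds $T$, the method stops by (2.2) and (3.4). Otherwise the iterate has reached a flat of a later stage, and $W_{j+1}$ is revealed. So $m+1$ iterations with at most $2^{m+1}k$ boxes each suffice.

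## 4 A lower bound for a polyhedral index set

Theorem 3.2.2 uses a disconnected index set and a particular solver. In this chapter we remove both features. In return the exponent is halved, and we consider splitting methods without probes.

### 4.1 Construction

Let $m\ge4$ and $d=\lfloor m/2\rfloor$, and let $k=2^r$ with $r\ge1$. Put $u_i(y)=y_{d+i}-y_i$ for $i=1,\dots,d$, and

$$Y=\{y\in B\mid u_i(y)\le0,\ i=1,\dots,d\}.$$

This is a product of $d$ triangles, with an additional interval if $m$ is odd.

Let $w$ be smooth and non-increasing, with $w=1$ on $(-\infty,0]$ and $w=0$ on $[1,\infty)$. For a permutation $\pi$ of $\{1,\dots,d\}$ and $X=[0,3d]$ define

$$g_\pi(x,y)=1-2^{1-x}-2\sum_{s=1}^d w(x-3s)\,\max\{0,\,3-k\,u_{\pi(s)}(y)\}^3 . \tag{4.1}$$

This function is twice continuously differentiable and concave in $y$, and $\partial_xg_\pi>0$. Since $g_\pi(0,\cdot)\le-1$, Assumption 2 holds under (2.2). The feasible set of each relaxed problem is an interval $[0,x]$ with $x>0$, and $x$ is its only stationary point.

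As $w(x-3d)=1$ on $X$, we have

$$g_\pi(x,y)\le-1\qquad\text{for all } x\in X\text{ and all } y\text{ with } u_{\pi(d)}(y)\le2/k. \tag{4.2}$$

So $M=X$, and the task of a method is to reach the solution $x=3d$ through relaxed problems.

**Lemma 4.1.1.** *Under (2.2), each problem of the family satisfies $N_r\le k$.*

*Proof.* Let $i=\pi(d)$. For $j=1,\dots,k$ consider the box

$$\{y\in B\mid (j-1)/k\le y_i\le j/k,\ \ y_{d+i}\le(j+1)/k\}.$$

The union of these boxes contains $\{y\in B\mid u_i(y)<1/k\}$. On each of them we have $u_i\le2/k$, and hence $g_\pi+p_Q<0$ by (4.2). So they are final. □

Call a box *thin in $i$* if its edges $i$ and $d+i$ have no common subinterval of length $3/k$. Subboxes inherit this property. A cover *passes stage $s$* if each of its boxes is thin in some $i\in\{\pi(s),\dots,\pi(d)\}$.

**Lemma 4.1.2.** *Let (2.2) hold and let $\epsilon_Y\le1/k$. If a cover does not pass stage $s$, then the iterate satisfies $x\le3s-2$, and the method does not stop.*

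*Proof.* Some box is thin in none of $\pi(s),\dots,\pi(d)$. It contains a point $y$ with $u_{\pi(t)}(y)\ge3/k$ for all $t\ge s$. For $x'>3s-2$ the sum in (4.1) vanishes at $(x',y)$, so $g_\pi(x',y)=1-2^{1-x'}>0$. Hence $x\le3s-2$.

The iterate lies in $\operatorname{int}X$, so at least one pair is reported. If it were acceptable, its index would satisfy $u_{\pi(d)}\le2\epsilon_Y\le2/k$. Then (4.2) would contradict (2.1). □

### 4.2 Complexity results

We count the size of the last cover as infinite if the method does not stop.

**Theorem 4.2.1.** *Let (2.2) hold and let $\epsilon_Y\le1/k$. Consider a splitting method, possibly randomized, that has the information of Section 2.3 and makes no probes. Then the family (4.1) contains a problem with $N_r\le k$ on which the expected number of boxes in the last cover is at least*

$$\frac1{d!}\Big(\frac k3\Big)^d,\qquad d=\lfloor m/2\rfloor .$$

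*Proof.* Fix the random numbers of the method, and let $\mathcal B^*_\pi$ be its last cover for $g_\pi$. By averaging it suffices to show

$$\sum_\pi|\mathcal B^*_\pi|\ge(k/3)^d .$$

We may assume that all $d!$ runs stop. By Lemma 4.1.2, each run then has a first cover $\mathcal B_s$ that passes stage $s$.

1. *Assertion: $\mathcal B_s$ depends only on $\pi(1),\dots,\pi(s-1)$.*

   These values determine the set $\{\pi(s),\dots,\pi(d)\}$, and thus whether a cover passes stage $s$. They also determine $g_\pi$ for $x\le3s$, since there the terms $s,\dots,d$ in (4.1) all have $w=1$. By Lemma 4.1.2, the method sees $g_\pi$ only for $x\le3s-1$ before it chooses $\mathcal B_s$.

For $t\in[0,1]^{m-d}$ let $y(t)=(t_1,\dots,t_d,t_1,\dots,t_{m-d})\in Y$. Only finitely many boxes occur in all the runs. So for almost all $t$, the point $y(t)$ lies on the boundary of none of them. It then lies in exactly one box of each cover.

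2. *Assertion: For each such $t$ there is a permutation $\pi$ for which the box of $\mathcal B^*_\pi$ containing $y(t)$ is thin in all $i=1,\dots,d$.*

   We define $\pi$ recursively. Given $\pi(1),\dots,\pi(s-1)$, Assertion 1 determines $\mathcal B_s$ and its box $Q_s$ that contains $y(t)$. This box is thin in some index not used so far, which we take as $\pi(s)$.

   By nestedness and the uniqueness of $Q_s$, the box of $\mathcal B^*_\pi$ that contains $y(t)$ lies in every $Q_s$. So it is thin in $\pi(1),\dots,\pi(d)$.

If a box is thin in all $i$, the set of all $t$ for which it contains $y(t)$ has measure at most $(3/k)^d$. By Assertion 2, such sets cover $[0,1]^{m-d}$ up to a null set. This proves the inequality. □

**Remark 4.2.2.** Take for $k$ the power of two in $[6d,12d)$. Then fewer than $6m$ boxes suffice, while the bound of Theorem 4.2.1 is at least $2^{\lfloor m/2\rfloor}$.

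Moreover, Lemma 4.1.2 applies to every method, nested or not. All boxes of the last cover must be thin in $\pi(d)$, so there are at least $k/3\ge N_r/3$ of them. Hence no method has a worst-case exponent below $1$.

## 5 Two algorithms

In Section 5.1 we state a splitting method and a method that is not nested. Section 5.2 shows that they attain the exponents $m$ and $1$. In this chapter $n$, $f$, $g$, $Y$ and the solver are arbitrary, and (2.2) is not required.

### 5.1 Algorithms

Fix $r\ge1$. A *dyadic interval* is a set $[i2^{-j},(i+1)2^{-j}]\subset[0,1]$ with integers $i$ and $0\le j\le r$. A *dyadic box* is a product of $m$ dyadic intervals, whose lengths may differ. It is an *elementary cube* if all lengths equal $2^{-r}$. Neither algorithm needs to know $N_r$.

**Algorithm 1** (Grid refinement)

1. Let $P_i=\{[0,1]\}$ for $i=1,\dots,m$.
2. Let $\mathcal B$ consist of all boxes $I_1\times\dots\times I_m$ with $I_i\in P_i$ that meet $Y$.
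3. Compute a stationary point of $SIP(\mathcal B)$. If no box fails, stop.
4. Choose a failing box $Q$. For each $i$ for which the $i$-th edge of $Q$ is longer than $2^{-r}$, replace this edge in $P_i$ by its two halves. Go to step 2.

The second algorithm does not commit itself to a direction. Where the cover has a hole, it inserts dyadic boxes of all shapes, and it lets later iterations remove the unsuitable ones.

**Algorithm 2** (Adaptive covering)

1. Let $\mathcal B=\{B\}$ and $\mathcal F=\emptyset$.
2. Compute a stationary point of $SIP(\mathcal B)$. If no box fails, stop.
3. Move a failing box from $\mathcal B$ to $\mathcal F$.
4. While some elementary cube meets $Y$ and lies in no box of $\mathcal B$, choose such a cube, and add to $\mathcal B$ all dyadic boxes that contain it and do not belong to $\mathcal F$.
5. Go to step 2.

### 5.2 Convergence results

Let Assumptions 1 and 2 hold and let $N_r$ be finite. Fix a family $\mathcal R$ of $N_r$ boxes as in Definition 2.2.1 (ii).

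**Lemma 5.2.1.** *Let the box $Q$ meet $Y$. Suppose that for no $i$ the interior of its $i$-th edge contains an end point of the $i$-th edge of a box of $\mathcal R$. Then $Q$ lies in a box of $\mathcal R$, and $Q$ is final. This applies to every elementary cube that meets $Y$.*

*Proof.* The boxes of $\mathcal R$ cover a relative neighborhood of a point of $Q\cap Y$. So some $R\in\mathcal R$ contains an interior point of $Q$. Each edge of $R$ meets the interior of the corresponding edge of $Q$ and has no end point there. Hence $Q\subset R$, and Lemma 2.2.2 applies. □

**Theorem 5.2.2.** *Algorithm 1 is a splitting method. It stops after at most $2mrN_r+1$ iterations, and each of its covers has at most $(2mrN_r+1)^m$ boxes.*

*Proof.* The first statement holds by construction. A failing box is not final. By Lemma 5.2.1, one of its edges has in its interior an end point of a corresponding edge from $\mathcal R$. This edge is longer than $2^{-r}$, so it is halved.

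Over all directions there are at most $2mN_r$ such end points. Each lies in the interior of at most $r$ dyadic intervals, and each interval is halved at most once in each direction. So step 4 is carried out at most $2mrN_r$ times. Each time, every $P_i$ grows by at most one interval. □

**Theorem 5.2.3.** *Algorithm 2 is well defined, and all its iterates are feasible for $SIP$. Both the total number of boxes that it ever uses and the number of its iterations are at most*

$$1+\big(2r(r+1)\big)^mN_r .$$

*Proof.* An interval in $[0,1]$ with end points in $2^{-r}\mathbb Z$ is a union of at most $2r$ dyadic intervals with disjoint interiors. So the boxes of $\mathcal R$ decompose into a total of at most $(2r)^mN_r$ dyadic boxes, which we call *pieces*. By Lemma 2.2.2 a piece never fails. Hence it never belongs to $\mathcal F$, and once it is in $\mathcal B$ it stays there.

1. *Assertion: Each pass through the loop in step 4 adds a new piece to $\mathcal B$.*

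   By Lemma 5.2.1 the chosen cube lies in a box of $\mathcal R$, and therefore in a piece. This piece is not in $\mathcal B$, by the choice of the cube, and it is not in $\mathcal F$. So it is added.

2. *Assertion: At step 2 the family $\mathcal B$ is always a cover.*

   By Assertion 1, the loop has at most $(2r)^mN_r$ passes during the whole run, so it ends. When it ends, all elementary cubes that meet $Y$ are covered. Every added box contains such a cube, and so it meets $Y$.

By Assertion 2, all relaxed problems are consistent and all iterates lie in $M$.

An elementary cube lies in exactly $(r+1)^m$ dyadic boxes. Including $B$, at most $1+(r+1)^m(2r)^mN_r$ boxes thus ever enter $\mathcal B$. Each iteration that does not stop removes one of them for good, and every cover is non-empty. This gives the bound on the number of iterations. □

We close with the contrast to box-shaped index sets. The proof is the usual counting argument for the cluster problem, cf. [5, 12].

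**Proposition 5.2.4.** *Let $Y=B$ and $p_Q(y)=\frac\alpha2\langle y-\underline b,\overline b-y\rangle$ with a fixed $\alpha>0$. The splitting method that starts with $\{B\}$ and divides a failing cube into $2^m$ equal cubes uses at most $c(m)\,N_r\log(2+\alpha/\epsilon_{act})$ boxes.*

*Proof.* Let $(Q,y)$ be an unacceptable pair at an iterate $x$, and let $y\in R\in\mathcal R$. Since $y\in Y$, we have $p_Q(y)=-g(x,y)>\epsilon_{act}$. The pair $(R,y)$ is unacceptable as well, and $R$ is final. So $p_R(y)<-g(x,y)$.

For the vertex $v$ of $R$ nearest to $y$, this gives

$$\frac\alpha2\|y-v\|_2^2\le p_R(y)<p_Q(y)\le\frac{\alpha m}8|Q|^2 .$$

Thus a failing cube $Q$ lies within distance $\sqrt m\,|Q|/2$ of one of at most $2^mN_r$ vertices. For each edge length, at most $2^m(\sqrt m+2)^mN_r$ cubes can therefore fail. Finally, $\alpha m|Q|^2/8>\epsilon_{act}$ leaves $O(\log(2+\alpha m/\epsilon_{act}))$ possible edge lengths. □

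## 6 Final remarks

For fixed $m$, and up to factors polynomial in $r$, the worst-case number of boxes in our model is $N_r^m$ for nested methods and $N_r$ for methods with arbitrary covers. Better splitting points or edges may help on particular problems, but they cannot lower the exponent $m$. Overlaps alone cannot lower it either. A method has to be able to undo a cut.

The lower bounds are worst-case statements for constraints that are accessed as in Section 2.3. They do not apply to a method that analyzes a formula for $g$ on large parts of $X$ before it cuts. They also count all boxes of a cover, including those that an implementation temporarily leaves out of a subproblem, as in [10, Section 7.5]. The examples are designed for convexification. For the unimodal overestimator we have proved only the upper bounds.

Theorem 5.2.3 counts boxes and relaxed problems. It does not count the search for an uncovered cube. That search does not involve $g$, but a direct implementation tests up to $(2|\mathcal B|+1)^m$ grid cells for intersection with $Y$. Moreover, the factor $(2r(r+1))^m$ is large, and the objective values of Algorithm 2 need not decrease monotonically. We make no claim about its numerical performance.

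Two questions remain open. The first is whether, on all problems, re-gluing without overlaps can keep both the boxes and the iterations nearly linear in the size of the best non-overlapping cover. The second is whether $\lfloor m/2\rfloor$ is the exact exponent of splitting methods for convex index sets.
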